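\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\orbit}{\mathcal{O}}
\newcommand{\fcham}{\mathcal{C}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\co}{co}

\title{Symmetric Subgradients by Sorting a Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Eberhard and Roshchina that characterises the subdifferential of a convex function invariant under a finite reflection group. It rests on one observation: a group element that moves the sum of a point and its subgradient into the fundamental chamber moves each of them there. No stabilisers, conjugate functions, limits or rearrangement inequalities are used. The same observation yields their characterisations of projections, of proximal normals and of the proximal subdifferential of a Schur convex function.
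\end{abstract}

\section{Introduction}

Lewis showed that the subgradients of a convex function with enough symmetry can be recognised from normal forms \cite{Lewis}. For a permutation invariant function the normal form of a vector is obtained by sorting its coordinates. Eberhard and Roshchina \cite{ER} worked with an arbitrary finite reflection group, where the normal form $\check x$ is the point of the orbit of $x$ in the fundamental chamber. Their main theorem says that $y\in\partial f(x)$ exactly when $\check y\in\partial f(\check x)$ and $\ip{\check x}{\check y}=\ip xy$, and they extend it to proximal subgradients of Schur convex functions. Our aim is a simpler proof of both results.

The proof in \cite{ER} first describes $\partial f(x)$ in terms of the stabiliser of $x$, using the theorem that stabilisers are generated by reflections. The shortest earlier proof that we know is Lewis's duality argument for normal decomposition systems \cite{Lewis}; see \cite{JG,BBC} for recent versions in wider settings. It reads the theorem off the relations
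\[
f(x)+f^*(y)=f(\check x)+f^*(\check y)\ \ge\ \ip{\check x}{\check y}\ \ge\ \ip xy ,
\]
where $f^*$ is the Fenchel conjugate. In those settings the last inequality is an axiom. For reflection groups it is the rearrangement inequality of Eaton and Perlman \cite{EP}, and it holds all of the difficulty, being itself the case of the theorem in which $f$ is the support function of an orbit. Its usual proofs either use induction on words in the simple reflections, or treat interior points of the chamber first and then reach the walls through stabilisers or a limit. The limit loses the description of the equality case, which the nonconvex results of \cite{ER} require.

We sort $x+y$ instead of $x$ or $y$. For each positive root $u$, the subgradient inequality shows that $\ip ux$ and $\ip uy$ have a nonnegative product. Once $x+y$ has been moved into the chamber they also have a nonnegative sum. So both are nonnegative, and $x$ and $y$ are in the chamber already. Points on the walls need no separate treatment, and the rearrangement inequality, with its equality case, becomes a corollary.

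The ingredients have precedents. The sign condition on the product is the Schur--Ostrowski criterion, extended to reflection groups in \cite{EP}, and it is derived for subgradients in the proof of \cite[Lemma~4]{ER}. Passing to a sum is a familiar way to study equality in the rearrangement inequality once that inequality is available; compare \cite[Section~2]{Lewis} and \cite[Theorem~5.1(e)]{GJ}. In the same way, the proximal arguments of \cite{ER,DK} apply the inequality at a point $x+\alpha y$. The simplification here comes from combining the sum with the sign condition at the outset, so that the inequality is not needed.

Section~\ref{sec:groups} fixes the setting and proves the classical fact that $\check x$ is well defined. The main theorem is proved in Section~\ref{sec:subdifferential}. Section~\ref{sec:projections} applies the argument to projections, and Section~\ref{sec:normals} to proximal normals and Schur convex functions. None of the proofs depends on a cited result.

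We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\co S$ and $\bd S$ for the convex hull and boundary of a set $S$, and $\R_{+\infty}$ for $\R\cup\{+\infty\}$.

\section{Reflection groups and chambers}\label{sec:groups}

A unit vector $u\in\R^n$ defines the reflection $h_ux=x-2\ip uxu$, which satisfies
\begin{equation}\label{eq:refl}
\ip xy-\ip{h_ux}{y}=2\ip ux\ip uy .
\end{equation}
From now on $G$ is a finite group of orthogonal maps of $\R^n$ generated by reflections, and $\orbit(x)=\{gx\mid g\in G\}$ is the \emph{orbit} of $x$. A function is \emph{invariant} if it is constant on each orbit, and a set is invariant if it is a union of orbits.

The \emph{roots} of $G$ are the unit vectors $u$ with $h_u\in G$. Fix a vector $p$ orthogonal to no root, and let $U$ be the set of roots with $\ip up>0$, the \emph{positive roots}. As $h_{-u}=h_u$, every reflection in $G$ is $h_u$ for some $u\in U$. The \emph{fundamental chamber} is
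\[
\fcham=\{x\in\R^n\mid \ip ux\ge0\ \text{ for all } u\in U\}.
\]

The following standard fact \cite[Section~1.12]{Humphreys} is presupposed by the statement of the main theorem, and a reader who knows it can go on to Section~\ref{sec:subdifferential}. We include a direct proof to keep the account self-contained. It adapts the path replacement argument of \cite[Proposition~2.2]{BDSW}, which goes back to \cite{Dyer}, with a linear function in place of Coxeter length.

\begin{lemma}\label{lem:chamber}
Each orbit $\orbit(x)$ meets $\fcham$ in exactly one point, denoted by $\check x$.
\end{lemma}

\begin{proof}
Call $\ip zp$ the height of $z$. By \eqref{eq:refl}, a reflection $h_u$ with $u\in U$ strictly raises $z$, fixes $z$, or strictly lowers $z$, according as $\ip uz$ is negative, zero or positive. Thus $z\in\fcham$ if and only if no reflection in $G$ raises $z$. In particular, a highest point of an orbit lies in $\fcham$.

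Suppose that two distinct points of an orbit lie in $\fcham$. Join them by a sequence of points, each the image of the previous one under a reflection in $G$. Take a shortest such sequence, and among the shortest take one with the greatest sum of heights. Each endpoint is higher than its neighbour, so a lowest term $z$ is not an endpoint. The two neighbours of $z$ differ from $z$ and from each other, and hence they are
\[
h_uz=z+au,\qquad h_vz=z+bv,\qquad\text{with } a,b>0 \text{ and distinct } u,v\in U.
\]
Name them so that $a\ip vp\le b\ip up$. The inequality of arithmetic and geometric means then gives $a\ip up+b\ip vp\ge 2a\ip vp$. The point
\[
z'=h_vh_uz=z+au+bv-2a\ip uv v
\]
is obtained from $h_uz$ by the reflection $h_v$, and from $h_vz$ by the reflection $h_vh_uh_v$. So it can replace $z$ in the sequence. But
\[
\ip{z'-z}{p}\ge 2a\ip vp\,(1-\ip uv)>0,
\]
which contradicts the choice of the sequence.
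\end{proof}

\section{Subdifferential of an invariant function}\label{sec:subdifferential}

For $f:\R^n\to\R_{+\infty}$ we write $y\in\partial f(x)$ if $f(x)$ is finite and
\begin{equation}\label{eq:subgrad}
f(z)-f(x)-\ip y{z-x}\ge0\qquad\text{for all } z\in\R^n.
\end{equation}
The main theorem is stated in \cite[Theorem~1]{ER} for finite convex functions. Neither finiteness nor convexity plays a role in the proof, so we omit them.

\begin{theorem}\label{thm:main}
Let $f:\R^n\to\R_{+\infty}$ be invariant under the finite reflection group $G$. For all $x,y\in\R^n$,
\[
y\in\partial f(x)\quad\iff\quad \check y\in\partial f(\check x)\ \text{ and }\ \ip{\check x}{\check y}=\ip xy .
\]
\end{theorem}

We state the step of sorting the sum separately, as it will be used again.

\begin{lemma}\label{lem:sum}
Suppose that
\begin{equation}\label{eq:max}
\ip zy\le\ip xy\qquad\text{for all } z\in\orbit(x).
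\end{equation}
Then $gx=\check x$ and $gy=\check y$ for some $g\in G$, and hence $\ip{\check x}{\check y}=\ip xy$.
\end{lemma}

\begin{proof}
Choose $g\in G$ with $g(x+y)\in\fcham$, and let $u\in U$. The numbers $\ip u{gx}$ and $\ip u{gy}$ have a nonnegative sum. They also have a nonnegative product, since \eqref{eq:refl} and \eqref{eq:max} give
\[
2\ip u{gx}\ip u{gy}=\ip xy-\ip{g^{-1}h_ugx}{y}\ge0 .
\]
So both are nonnegative. This holds for every $u\in U$, so $gx,gy\in\fcham$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $y\in\partial f(x)$, then \eqref{eq:subgrad} restricted to $z\in\orbit(x)$ is \eqref{eq:max}, so $\ip{\check x}{\check y}=\ip xy$ by Lemma~\ref{lem:sum}. In both directions we may therefore assume this equality, and that $f(x)=f(\check x)$ is finite. Write $\check y=ky$ with $k\in G$. Then for all $z\in\R^n$
\[
f(z)-f(x)-\ip y{z-x}=f(kz)-f(\check x)-\ip{\check y}{kz-\check x}.
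\]
Since $kz$ runs over $\R^n$ as $z$ does, $y\in\partial f(x)$ if and only if $\check y\in\partial f(\check x)$.
\end{proof}

The closing change of variables is the one used for sufficiency in \cite{ER}. Lemma~\ref{lem:sum} takes the place of Lemmas~2--5 of that paper.

\section{Projections onto invariant sets}\label{sec:projections}

The remaining results use the rearrangement inequality of Eaton and Perlman \cite{EP} and its equality case. Both follow at once from Lemma~\ref{lem:sum}.

\begin{corollary}\label{cor:EP}
For all $x,y\in\R^n$ we have $\ip xy\le\ip{\check x}{\check y}$. If equality holds, then $gx=\check x$ and $gy=\check y$ for some $g\in G$.
\end{corollary}

\begin{proof}
Let $x'$ maximise $\ip\cdot y$ on $\orbit(x)$. Lemma~\ref{lem:sum} for the pair $(x',y)$ gives $\ip xy\le\ip{x'}y=\ip{\check x}{\check y}$. If equality holds, then $x$ is a maximiser too, and Lemma~\ref{lem:sum} applies to $(x,y)$.
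\end{proof}

\begin{proposition}\label{prop:T}
Let $T$ be a set-valued map from $\R^n$ to $\R^n$ that is \emph{equivariant}, meaning that $T(gx)=gT(x)$ for all $g\in G$ and $x\in\R^n$. Suppose that \eqref{eq:max} holds whenever $y\in T(x)$. Then for all $x,y\in\R^n$,
\begin{equation}\label{eq:T}
y\in T(x)\quad\iff\quad \check y\in T(\check x)\ \text{ and }\ \ip{\check x}{\check y}=\ip xy .
\end{equation}
\end{proposition}

\begin{proof}
Each side provides a $g\in G$ with $gx=\check x$ and $gy=\check y$: the left by Lemma~\ref{lem:sum}, and the right by Corollary~\ref{cor:EP}. The other side then follows, because $T$ is equivariant and $g$ is orthogonal.
\end{proof}

Let $\Proj_S(x)$ be the set of points of $S$ nearest to $x$. As a first application we recover \cite[Theorem~2(ii)]{ER}.

\begin{theorem}\label{thm:proj}
If $S\subseteq\R^n$ is nonempty, closed and invariant, then \eqref{eq:T} holds for $T=\Proj_S$.
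\end{theorem}

\begin{proof}
The map $\Proj_S$ is equivariant because $G$ preserves $S$ and distances. If $y\in\Proj_S(x)$ and $g\in G$, then $\|x-y\|\le\|x-g^{-1}y\|=\|gx-y\|$. Squaring gives \eqref{eq:max}.
\end{proof}

\section{Proximal normals and subgradients}\label{sec:normals}

A vector $y$ is a \emph{proximal normal} to $S$ at $x\in S$, written $y\in\hat N_S(x)$, if $x\in\Proj_S(x+\alpha y)$ for some $\alpha>0$. After expanding the squares, this condition reads
\begin{equation}\label{eq:prox}
2\alpha\ip y{w-x}\le\|w-x\|^2\qquad\text{for all } w\in S .
\end{equation}
For $x\notin S$ we put $\hat N_S(x)=\emptyset$.

\begin{lemma}\label{lem:normal}
If $y\in\hat N_S(x)$ and $\co\orbit(x)\subseteq S$, then \eqref{eq:max} holds.
\end{lemma}

\begin{proof}
For $z\in\orbit(x)$ and $0<t\le1$, put $w=x+t(z-x)$ in \eqref{eq:prox}. This gives $2\alpha\ip y{z-x}\le t\|z-x\|^2$. Now let $t\to0$.
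\end{proof}

The next statement is \cite[Theorem~3]{ER}.

\begin{theorem}\label{thm:normal}
Let $S\subseteq\R^n$ be an invariant set such that
\begin{equation}\label{eq:A}
\co\orbit(x)\subseteq S\qquad\text{for all } x\in\bd S .
\end{equation}
Then \eqref{eq:T} holds for $T=\hat N_S$.
\end{theorem}

\begin{proof}
Equivariance is clear from \eqref{eq:prox}. Let $y\in\hat N_S(x)$. If $x\in\bd S$, then \eqref{eq:max} holds by Lemma~\ref{lem:normal}. If $x$ is interior to $S$, then \eqref{eq:prox} with $w=x+ty$ and small $t>0$ forces $y=0$, and \eqref{eq:max} is trivial. So Proposition~\ref{prop:T} applies.
\end{proof}

\subsection{Schur convexity}

For $f:\R^n\to\R_{+\infty}$ let $\epi f=\{(x,t)\in\R^n\times\R\mid t\ge f(x)\}$, and let $G$ act on $\R^n\times\R$ by $g(x,t)=(gx,t)$. The \emph{proximal} and \emph{singular proximal subdifferentials} are
\begin{align*}
\partial_pf(x)&=\{y\mid (y,-1)\in\hat N_{\epi f}(x,f(x))\},\\
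\partial_p^\infty f(x)&=\{y\mid (y,0)\in\hat N_{\epi f}(x,f(x))\},
\end{align*}
both taken to be empty if $f(x)=+\infty$. The function $f$ is \emph{Schur convex} with respect to $G$ if $f(w)\le f(x)$ whenever $w\in\co\orbit(x)$. The last theorem contains \cite[Theorem~4]{ER} and its application to Schur convex functions in \cite[Section~5.1]{ER}.

\begin{theorem}\label{thm:schur}
Let $f:\R^n\to\R_{+\infty}$ be invariant, and suppose that $f$ is Schur convex or that $\epi f$ satisfies \eqref{eq:A}. Then \eqref{eq:T} holds for $T=\partial_pf$ and for $T=\partial_p^\infty f$.
\end{theorem}

\begin{proof}
The second hypothesis implies the first, because $(x,f(x))\in\bd\epi f$ whenever $f(x)$ is finite. So let $f$ be Schur convex. Both maps $T$ are equivariant, since $G$ acts orthogonally on $\R^n\times\R$ and preserves $\epi f$ and the last coordinate.

Let $y\in T(x)$. For $w\in\co\orbit(x)$ the point $(w,f(x))$ lies in $\epi f$. At these points, inequality \eqref{eq:prox} for the normal $(y,-1)$ or $(y,0)$ becomes $2\alpha\ip y{w-x}\le\|w-x\|^2$. Hence $y\in\hat N_{\co\orbit(x)}(x)$. Lemma~\ref{lem:normal} gives \eqref{eq:max}, and Proposition~\ref{prop:T} completes the proof.
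\end{proof}

\end{document}
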